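\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Complexity of variational inference for functions]
{Sharp mesh-independent complexity of variational Bayes' method for functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field variational Bayes' method is computed by sweeps that update one factor at a time. For inverse problems of partial differential equations, the number of sweeps should stay bounded as the mesh is refined. We prove such a bound without log-concavity or a contraction condition. If the posterior has a bounded potential with respect to a product prior, and the iteration starts at the prior, then at most $C\epsilon^{-1}\log^{\kappa}(e/\epsilon)$ sweeps improve the evidence lower bound by more than $\epsilon^2$. The constants depend only on the oscillation of the potential, and not on the dimension, the number of factors or the regularity of the forward map. The elementary estimate is $C\epsilon^{-2}$. Unbounded potentials are covered under growth and exponential moment conditions, provided the iterates have bounded densities and entropy. In this class, if the Hessian has at most $k\ge1$ eigenvalues in a fixed neighborhood of zero along the iteration, the worst-case number of sweeps is exactly of order $\epsilon^{-1}\log^{k-1}(e/\epsilon)$. The main tool is a dimension-free quantitative Sard theorem for the mean-field free energy. We verify the hypotheses for hierarchical inverse problems with Gaussian noise, and for linear ones with Laplace noise of fixed scale.
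\end{abstract}

\maketitle

\section{Introduction}

Inverse problems of partial differential equations (PDEs) ask for a function, such as a source or a permeability, given finitely many noisy measurements. The Bayesian answer is a posterior measure on a function space \cite{Stuart}. Any computation with this measure takes place on a mesh, so two questions arise for every inference algorithm:
\begin{enumerate}
\item Is the algorithm well defined on the function space?
\item Is the number of iterations needed for a given tolerance bounded independently of the mesh?
\end{enumerate}
For sampling methods both have good answers. The preconditioned Crank--Nicolson method is defined on function space \cite{CRSW}, and under suitable conditions on the potential it has a dimension-independent spectral gap \cite{HSV}.

The variational Bayes' method (VBM) replaces sampling by minimizing a Kullback--Leibler (KL) divergence over simple measures. It was applied to finite-dimensional hierarchical inverse problems in \cite{JinZou}, and Gaussian approximation on function space was studied in \cite{PSSW}. Jia, Zhao, Xu, Meng and Leung \cite{Jia} formulated the mean-field VBM for functions by means of a product reference measure. They derived the mean-field equations and proposed to solve them by updating the factors in turn. Sui and Jia \cite{SuiJia} gave a noncentered version and observed mesh independence numerically. These works deal with the first question. This paper is about the second.

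In statistics the scheme is called coordinate ascent variational inference \cite{Blei}. Its known general rates need one of two kinds of structure. Arnese and Lacker \cite{AL} and Lavenant and Zanella \cite{LZ} assume a log-concave target. Bhattacharya, Pati and Yang \cite{BPY} and Caprio, Corenflos and Power \cite{CCP} assume that the interaction between the factors is weak enough, globally or near a fixed point, to give a contraction. Neither property can be expected for a general nonlinear forward map. Without them one has the telescoping estimate: the free energy decreases and is bounded, so $O(\epsilon^{-2})$ sweeps decrease it by more than $\epsilon^2$. For smooth nonconvex minimization in high dimension this order is optimal \cite{CDHS}.

The \L{}ojasiewicz inequality gives more for a single finite-dimensional problem. It has been used for discrete mean-field inference \cite{BHFF}, and it gives $O(\epsilon^{-1})$ bounds for gradient methods on a fixed definable or analytic function \cite{Josz,Bensaid}. Its constants, however, depend on the individual function in an uncontrolled way, so it says nothing about a sequence of meshes. Our examples show that a uniform $O(\epsilon^{-1})$ bound is in fact false.

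We determine the uniform rate. Write $\ell(\epsilon)=\log(e/\epsilon)$. The results are as follows.
\begin{itemize}
\item We prove a quantitative Sard theorem for the mean-field free energy on an arbitrary finite product of probability spaces (Theorem \ref{thm:sard}). It assumes a growth and an exponential moment bound (Assumptions \ref{ass}) and concerns product measures with bounded densities and entropy.
\item For iterates in this class, at most $C\epsilon^{-1}\ell(\epsilon)^{k-1}$ sweeps gain more than $\epsilon^2$, where $k\ge1$ bounds the number of eigenvalues of the Hessian near zero (Theorem \ref{thm:main}). The assumptions themselves bound $k$. No constant depends on the dimension or on the number of factors.
\item The bound is attained for every $k\ge1$, including the power of the logarithm (Theorem \ref{thm:lower}).
\item We obtain mesh-independent bounds for Algorithm 1 of \cite{Jia}, even with a nonlinear forward map, and for Algorithm 2 of \cite{Jia} with the Laplace scale held fixed. We also treat factorization over the Karhunen--Lo\`eve modes when the forward map has at most linear growth.
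\end{itemize}
These are bounds for reaching an approximate solution of the mean-field equations with exact factor updates. They do not assert global optimality, and the constants are very large.

Several ideas come from elsewhere. Estimating near-critical values by polynomial approximation is due to Yomdin \cite{Yomdin}. In infinite dimensions Sard's theorem fails even for cubic polynomials; see \cite{LRT} for this and for sufficient conditions based on approximability. We use instead a Lyapunov--Schmidt reduction, as in the \L{}ojasiewicz--Simon theory \cite{Simon,Chill}, and the difficulty is to make the reduction and the number of charts uniform. Covering the range of the gradient is familiar in mean-field theory \cite{EG}. The exponent $k-1$ for polynomials comes from the talweg argument of D'Acunto and Kurdyka \cite{DK}. The winding valley in our examples is a periodic relative of Nesterov's Chebyshev--Rosenbrock function \cite{GO}.

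The paper is organized as follows. Section \ref{sec:general} contains the general theory, and Section \ref{sec:appl} applies it to inverse problems. Section \ref{sec:examples} gives the examples that prove sharpness. Section \ref{sec:concl} lists some remaining questions. \emph{The proofs are collected in the Appendix.}

\section{General theory on infinite-dimensional space}\label{sec:general}

Subsection \ref{sec:landscape} describes the values that the free energy takes at approximate solutions of the mean-field equations. Subsection \ref{sec:iteration} deduces the complexity of the iteration.

\subsection{Near-critical values of the free energy}\label{sec:landscape}

Let $(\mathcal X_j,\mu_r^j)$, $j=1,\dots,M$, be arbitrary probability spaces. Following \cite{Jia}, we describe the posterior $\mu$ through the reference measure $\mu_r=\prod_j\mu_r^j$:
\[
\frac{d\mu}{d\mu_r}(x)=\frac1Z\exp(-\Phi(x)).
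\]
Here $\Phi$ is measurable. It contains the likelihood and any part of the prior that does not factorize. For a product measure $\nu=\prod_j\nu^j$, the free energy is
\[
F(\nu)=\KL(\nu\|\mu_r)+\int\Phi\,d\nu=\KL(\nu\|\mu)-\log Z .
\]
Up to an additive constant, $-F$ is the evidence lower bound. A single number $B\ge2$ will measure the size of the problem.

\begin{assumptions}\label{ass}
There are measurable functions $W_j:\mathcal X_j\to[0,\infty)$ such that
\[
|\Phi(x)|\le B\prod_{j=1}^M\big(1+W_j(x_j)\big),\qquad
\int\exp\Big(\frac1B\sum_{j=1}^MW_j\Big)d\mu_r\le B .
\]
\end{assumptions}

A bounded potential satisfies these conditions with $W_j=0$. They also allow quadratic growth under a Gaussian measure, and products of such terms with Gamma variables. The admissible set is
\[
\mathcal A_B=\Big\{\nu=\prod_j\nu^j\ \Big|\ \frac{d\nu^j}{d\mu_r^j}\le B\text{ for all }j,\quad \KL(\nu\|\mu_r)\le B\Big\}.
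\]
The mean-field equations read
\begin{equation}\label{eq:mf}
\frac{d\nu^j}{d\mu_r^j}\propto\exp(-V_j),\qquad V_j(x_j)=\int\Phi(x)\prod_{i\ne j}\nu^i(dx_i).
\end{equation}

We measure their residual as follows. Write $L^2_0$ for square-integrable functions of mean zero, and put $\HH=\bigoplus_jL_0^2(\mu_r^j)$. Let $\VV\subset\HH$ be the Banach space with norm
\[
\|y\|_\VV=\|y\|_\HH+\max_j\big\|y_j/(1+W_j)\big\|_{L^\infty}.
\]
Suppose that $d\nu^j/d\mu_r^j\propto\exp(-U_j)$ with $U\in\VV$. Let $v_j$ be $V_j$ minus its $\mu_r^j$-mean, and set
\[
\res(\nu)=\|U-v\|_\VV .
\]
If $\nu$ is not of this form, set $\res(\nu)=\infty$.

On $\HH_\nu=\bigoplus_jL_0^2(\nu^j)$, define a symmetric operator $\mathcal K_\nu$ by
\[
\langle g',\mathcal K_\nu g\rangle_{\HH_\nu}=\sum_{i\ne j}\int\Phi(x)\,g_i(x_i)\,g_j'(x_j)\,\nu(dx).
\]
Then $\Id+\mathcal K_\nu$ is the Hessian of $F$ with respect to relative perturbations of the factors. For $0<\gamma\le1/2$, let $k_\gamma(\nu)$ be the number of its eigenvalues in $(-\gamma,\gamma)$, counted with multiplicity. This is the number of nearly flat directions at $\nu$. It is bounded however large the spaces are.

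\begin{lemma}\label{lem:k}
Under Assumptions \ref{ass}, for every $\nu\in\mathcal A_B$ the operator $\mathcal K_\nu$ is Hilbert--Schmidt, and
\[
k_\gamma(\nu)\le8\Var_\nu(\Phi)\le\kappa(B),
\]
where $\kappa(B)$ depends only on $B$.
\end{lemma}

The following theorem is the core of the paper.

\begin{theorem}\label{thm:sard}
Let Assumptions \ref{ass} hold, and let $0<\gamma\le1/2$. There is a constant $C$, depending only on $B$ and $\gamma$, such that for all integers $k\ge0$ and all $\delta\in(0,1]$ the set
\[
\big\{F(\nu)\ \big|\ \nu\in\mathcal A_B,\ \res(\nu)\le\delta,\ k_\gamma(\nu)\le k\big\}
\]
is contained in a union of at most $C\ell(\delta)^k$ intervals. Their total length is at most $C\delta\,\ell(\delta)^{k-1}$ if $k\ge1$, and at most $C\delta^2$ if $k=0$.
\end{theorem}

\begin{remark}
We assume no regularity of $\Phi$. The proof uses analyticity, but of the free energy as a function of the potentials $U_j$. This comes from the exponential form of \eqref{eq:mf} and not from the forward map.
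\end{remark}

\subsection{Complexity of the mean-field iteration}\label{sec:iteration}

A \emph{sweep} visits each index $j$ once and replaces $\nu^j$ by the measure proportional to $\exp(-V_j)\mu_r^j$, where $V_j$ is computed from the current factors. The order is arbitrary and may change from sweep to sweep. Let $\nu_n$ be the product measure after $n$ sweeps. The update of one factor lowers $F$ by the KL divergence of the old factor from the new one. Hence
\begin{equation}\label{eq:gain}
\Delta_n:=F(\nu_n)-F(\nu_{n+1})=\KL(\nu_n\|\nu_{n+1}).
\end{equation}
We study
\[
N(\epsilon)=\#\{n\ge0\mid\Delta_n>\epsilon^2\},\qquad 0<\epsilon\le1 .
\]
The usual stopping rule $\Delta_n\le\epsilon^2$ is met within $N(\epsilon)+1$ sweeps. By Pinsker's inequality, all but $N(\epsilon)$ sweeps move the full product measure by at most $\epsilon$ in total variation.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass} hold, and let $0<\gamma\le1/2$. Suppose that $\nu_n\in\mathcal A_B$ and $k_\gamma(\nu_n)\le k$ for all $n$. Then $\res(\nu_{n+1})\le C\sqrt{\Delta_n}$ for all $n$, and for all $\epsilon\in(0,1]$,
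\[
N(\epsilon)\le
\begin{cases}
C\,\epsilon^{-1}\ell(\epsilon)^{k-1},&k\ge1,\\
C\,\ell(\epsilon),&k=0.
\end{cases}
\]
The constant $C$ depends only on $B$ and $\gamma$.
\end{theorem}

By Lemma \ref{lem:k}, the condition on $k_\gamma$ always holds for some $k\le\kappa(B)$. The other condition on the iterates is automatic when the potential is bounded below.

\begin{lemma}\label{lem:adm}
Let Assumptions \ref{ass} hold, with $\Phi\ge-B$ and $\nu_0\in\mathcal A_B$. Then the iteration is well defined and remains in $\mathcal A_{B'}$, where $B'\ge B$ depends only on $B$.
\end{lemma}

Combining these statements gives a result with no hypothesis on the trajectory.

\begin{corollary}\label{cor:main}
Under the hypotheses of Lemma \ref{lem:adm},
\[
N(\epsilon)\le C\epsilon^{-1}\ell(\epsilon)^{\kappa},
\]
where $C$ and $\kappa$ depend only on $B$. If $\sup\Phi-\inf\Phi\le\omega$ and $\nu_0=\mu_r$, one may take $\kappa=2\omega^2$, with $C$ depending only on $\omega$.
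\end{corollary}

\begin{remark}
The deduction of Theorem \ref{thm:main} from Theorem \ref{thm:sard} uses only the inequality $\res(\nu_{n+1})^2\le C(F(\nu_n)-F(\nu_{n+1}))$. It applies to any method that satisfies this inequality and stays in $\mathcal A_B$.
\end{remark}

\section{Applications to some general inverse problems}\label{sec:appl}

Let $\mathcal H_u$ be a separable Hilbert space, and consider data
\[
d=G(u)+\text{noise}\in\RR^{N_d}.
\]
Let $\mathcal C_0$ be a positive trace class operator with eigenpairs $(\sigma_j,e_j)$. A discretization is another problem of the same form, with a different forward map and possibly a finite-dimensional space. Each bound below is therefore uniform over all discretizations that satisfy its hypotheses with common constants.

\subsection{Factorization over the modes of the unknown function}

Take the prior $\mu_r=\mathcal N(0,\mathcal C_0)$ and the noise law $\mathcal N(0,\sigma^2\Id)$, so that $\Phi(u)=|G(u)-d|^2/(2\sigma^2)$. Divide the coefficients $\langle u,e_j\rangle$ into any finite number of groups, with one factor for each group. In a fully factorized discretization, the number of factors grows as the mesh is refined.

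\begin{theorem}\label{thm:modes}
Suppose that $\operatorname{Tr}\mathcal C_0\le T$, that $G$ is measurable, and that $|G(u)-d|\le\sigma T(1+\|u\|)$. Start the iteration at the prior. Then $N(\epsilon)\le C\epsilon^{-1}\ell(\epsilon)^\kappa$, where $C$ and $\kappa$ depend only on $T$.
\end{theorem}

This covers bounded linear maps, such as the multi-frequency source problem of \cite{Jia}. It also covers Darcy flow with permeability bounded away from zero and observations that are bounded functionals on $H_0^1$. There the energy estimate bounds $G$ and all its conforming Galerkin approximations by the same constant. Discontinuous level set parameterizations are allowed.

\subsection{Hierarchical inverse problems with Gaussian noise}\label{sec:gauss}

We use the prior of \cite{Jia}. Fix $K$, and let $\mu_\lambda^u=\mathcal N(u_0,\mathcal C_0^K(\lambda))$, where $\mathcal C_0^K(\lambda)$ is obtained from $\mathcal C_0$ by dividing the first $K$ eigenvalues by $\lambda$. Thus
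\[
\frac{d\mu_\lambda^u}{d\mu_1^u}=\lambda^{K/2}e^{-(\lambda-1)S/2},\qquad
S(u)=\sum_{j=1}^K\frac{\langle u-u_0,e_j\rangle^2}{\sigma_j}.
\]
The noise law is $\mathcal N(0,\tau^{-1}\Id)$. The hyperpriors are $\lambda\sim\mathrm{Gamma}(\alpha_0,\beta_0)$ and $\tau\sim\mathrm{Gamma}(\alpha_1,\beta_1)$, in the shape--rate convention. Put
\[
J(u)=|G(u)-d|^2,\qquad a_0=\alpha_0+K/2,\qquad a_1=\alpha_1+N_d/2 .
\]
With $\lambda^*,\tau^*$ denoting the means of $\nu^\lambda,\nu^\tau$, the updates are
\begin{gather*}
\nu^u\propto e^{-\tau^*J/2}\mu^u_{\lambda^*},\\
\nu^\lambda=\mathrm{Gamma}\big(a_0,\beta_0+\tfrac12\EE^{\nu^u}S\big),\qquad
\nu^\tau=\mathrm{Gamma}\big(a_1,\beta_1+\tfrac12\EE^{\nu^u}J\big).
\end{gather*}
For linear $G$ this is Algorithm 1 of \cite{Jia}. We start with Gamma factors of shapes $a_0,a_1$ and prescribed means, and with the corresponding $\nu^u$.

\begin{theorem}\label{thm:gauss}
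Let $G$ be any measurable map with $\int J\,d\mu_1^u\le T$. Then
\[
N(\epsilon)\le C\epsilon^{-1}\ell(\epsilon),
\]
where $C$ depends only on $T$, $K$, $N_d$, the hyperprior parameters and the two initial means.
\end{theorem}

\subsection{Linear inverse problems with Laplace noise}

Keep the prior on $(u,\lambda)$, let $G=H$ be bounded and linear, and put $r_j(u)=(Hu-d)_j$. As in \cite{Jia}, the $j$th noise component has law $\mathcal N(0,w_j^{-1})$, where $w_j^{-1}$ is exponential with mean $\tau$. Define probability measures on $(0,\infty)$ by
\[
\omega_s(dw)\propto w^{-3/2}\exp\Big(-\frac1{\tau w}-\frac{sw}2\Big)dw,\qquad s\ge0 .
\]
The update of $\nu^\lambda$ is unchanged. With $w_j^*$ denoting the mean of $\nu^{w_j}$, the others are
\[
\nu^u\propto\exp\Big(-\frac12\sum_jw_j^*r_j^2\Big)\mu^u_{\lambda^*},\qquad
\nu^{w_j}=\omega_{s_j},\quad s_j=\EE^{\nu^u}r_j^2 .
\]
This is Algorithm 2 of \cite{Jia} without its empirical Bayes update of $\tau$. We start from prescribed positive $\lambda^*$ and $s_j$, and the corresponding $\nu^u$.

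\begin{theorem}\label{thm:laplace}
Hold $\tau$ fixed. Suppose that, under $\mu_1^u$, each $r_j$ has variance at least $1/T$ and second moment at most $T$. Then
\[
N(\epsilon)\le C\epsilon^{-1}\ell(\epsilon)^{N_d},
\]
where $C$ depends only on $T,K,N_d,\tau,\alpha_0,\beta_0$ and the initial values.
\end{theorem}

\section{Concrete examples attaining the bound}\label{sec:examples}

Fix $k\ge1$. The first block consists of $t_l>0$ and angles $\theta_l$, and the second of angles $\psi_l$, for $l=1,\dots,k$. Let
\begin{equation}\label{eq:example}
\Phi=\frac12\sum_{l=1}^kt_l\big(1-\cos(\theta_l-\psi_l)\big).
\end{equation}
Under $\mu_r$, the vectors $t,\theta,\psi$ are independent. The vector $\psi$ is uniform, and $\theta$ has density $1+g(\theta)$ with respect to the uniform law, where $g$ is a small trigonometric polynomial. For a large absolute constant $\alpha$, we consider two cases:
\begin{itemize}
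\item[(a)] the $t_l$ are independent $\mathrm{Gamma}(\alpha,1/2)$ variables;
\item[(b)] $t_l=\alpha$ for all $l$, so that $0\le\Phi\le\alpha k$.
\end{itemize}
When $g=0$, the mean-field equations have a $k$-dimensional torus of solutions. A small $g$ can cut a long winding valley into this torus, and the iteration has to follow it.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there are $B,c,\epsilon_0>0$ with the following property. For each $\epsilon<\epsilon_0$, and in each of the two cases, one can choose $g$, $\nu_0$ and a fixed update order such that Assumptions \ref{ass} hold, all iterates satisfy $\nu_n\in\mathcal A_B$ and $k_{1/4}(\nu_n)\le k$, and $\Delta_n>\epsilon^2$ for every
\[
n<\frac c\epsilon\Big(\log\frac1\epsilon\Big)^{k-1}\ \text{ in case (a)},\qquad
n<\frac c\epsilon\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{k-1}\ \text{ in case (b)}.
\]
\end{theorem}

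\begin{remark}
Case (a) shows that Theorem \ref{thm:main} has the exact worst-case order for every $k\ge1$, once $B$ is large enough. This is true even if one counts only the sweeps before the stopping rule is first met. Case (b) shows that for bounded potentials the exponent $\kappa$ in Corollary \ref{cor:main} must grow with $B$. The prior depends on $\epsilon$, as is usual for a worst-case bound, but the potential does not.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under growth, moment and density bounds that do not involve the mesh, the mean-field iteration needs nearly $\epsilon^{-1}$ sweeps in the worst case, whatever the dimension and the number of factors. Convexity plays no role. The power of the logarithm is set by the number of nearly flat directions of the free energy.

Our constants come from a covering argument and improve on the telescoping estimate only for very small $\epsilon$. They deteriorate as the noise level decreases, and their true size is open. It would also be useful to treat potentials of exponential growth in Theorem \ref{thm:modes}, and the empirical Bayes update of $\tau$ in Theorem \ref{thm:laplace}.

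\section{Appendix}

Until the proof of Theorem \ref{thm:modes}, constants depend only on $B$ and $\gamma$ unless stated otherwise. They never depend on $M$. We write $\EE_j$ for integration against $\mu_r^j$. For holomorphic maps we complexify $\HH$ and $\VV$, and extend the pairing $\langle\cdot,\cdot\rangle$ of $\HH$ bilinearly. We often use Cauchy's estimates: a bounded holomorphic map on a ball has bounded derivatives on the ball of half the radius.

\subsection*{Preliminary estimates}

Since $\prod_j\EE_je^{W_j/B}\le B$, we have
\begin{equation}\label{eq:mom}
\sum_j\EE_j\big(e^{W_j/B}-1\big)\le B .
\end{equation}
Consequently $\sum_j\EE_j(W_j+W_j^2)$, $\prod_j\EE_j(1+W_j)^2$ and $\|\Phi\|_{L^2(\mu_r)}$ are all at most $C$.

For $\nu\in\mathcal A_B$ write $\rho_j=d\nu^j/d\mu_r^j$ and $h=(\rho_j-1)_j\in\HH$. The squared Hellinger distance $\EE_j(\sqrt{\rho_j}-\sqrt{\rho_j'})^2$ is at most the KL divergence. Hence
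\begin{equation}\label{eq:hell}
\|h-h'\|_\HH^2\le4B\,\KL(\nu\|\nu')\qquad(\nu,\nu'\in\mathcal A_B).
\end{equation}
In particular $\|h\|_\HH\le2B$. For any $h\in\HH$ define
\[
E(h)=\int\Phi\prod_j(1+h_j)\,d\mu_r,\qquad
V_j(h)=\int\Phi\prod_{i\ne j}(1+h_i)\,\mu_r^i(dx_i),
\]
and $v_j(h)=V_j(h)-\EE_jV_j(h)$. Then $DE(h)g=\langle v(h),g\rangle$, and the Cauchy--Schwarz inequality gives $|E(h)|\le C\exp(\|h\|_\HH^2/2)$. Thus $|F|\le C$ on $\mathcal A_B$.

\begin{lemma}\label{lem:field}
Let $R>0$, and let constants depend also on $R$.
\begin{enumerate}
\item[(i)] Fix sets $I_1,\dots,I_M\subset\{1,\dots,M\}$. For $g,g'\in\HH$, let $g^{(j)}$ agree with $g$ on $I_j$ and with $g'$ elsewhere. The map $(g,g')\mapsto(v_j(g^{(j)}))_j$ is holomorphic from $\HH\times\HH$ to $\VV$. On $\|g\|_\HH,\|g'\|_\HH\le R$ it is bounded by $C$ and $C$-Lipschitz. In particular, the same holds for $v:\HH\to\VV$.
\item[(ii)] For every $\eta>0$, the set $\{v(h)\mid h\text{ real},\ \|h\|_\HH\le R\}$ is covered by at most $C(\eta)$ balls of radius $\eta$ in $\HH$.
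\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi=\sum_I\Phi_I$ be the Hoeffding decomposition in $L^2(\mu_r)$. Its terms are orthogonal, and $\Phi_I$ depends only on $(x_i)_{i\in I}$ and has mean zero in each of these variables. Put $\Phi^{(j)}=\sum_{I\ni j}2^{1-|I|}\Phi_I$. Expanding the products shows that
\begin{equation}\label{eq:damp}
v_j(h)=\int\Phi^{(j)}\prod_{i\ne j}(1+2h_i)\,\mu_r^i(dx_i).
\end{equation}
Moreover,
\begin{equation}\label{eq:HS}
\sum_j\|\Phi^{(j)}\|_{L^2}^2=\sum_I|I|\,4^{1-|I|}\|\Phi_I\|_{L^2}^2\le\|\Phi\|_{L^2}^2 .
\end{equation}

Since $\|g^{(j)}\|_\HH^2\le2R^2$, formula \eqref{eq:damp} gives $\|v_j(g^{(j)})\|_{L^2}\le e^{4R^2}\|\Phi^{(j)}\|_{L^2}$. With \eqref{eq:HS}, this bounds the $\HH$-norm. Pointwise,
\[
|V_j(g^{(j)})|\le B(1+W_j)\prod_{i\ne j}\|1+W_i\|_{L^2}\|1+g_i^{(j)}\|_{L^2}\le C(1+W_j).
\]
So the map in (i) is a polynomial that is bounded in $\VV$ on every ball. Cauchy's estimates complete the proof of (i).

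For (ii), define $A:L^2(\mu_r)\to\HH$ by $(A\psi)_j=\int\Phi^{(j)}\,(\EE_j\psi)\prod_{i\ne j}\mu_r^i(dx_i)$. By \eqref{eq:HS}, its Hilbert--Schmidt norm is at most $C$. By \eqref{eq:damp}, $v(h)=A\psi$ with $\psi=\prod_i(1+2h_i)$, and $\|\psi\|_{L^2}\le e^{2R^2}$. For each $m$, the operator $A$ is within $C/\sqrt m$ in norm of an operator of rank $m$. Our set therefore lies within $\eta/2$ of a ball of radius $C$ in a subspace of dimension at most $C\eta^{-2}+1$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $\nu\in\mathcal A_B$ have densities $\rho_j$. For $y\in\VV$ put
\[
Z_j(y)=\EE_j(\rho_je^{-y_j}),\qquad
\Gamma(y)=\Big(\frac{\rho_je^{-y_j}}{Z_j(y)}-1\Big)_j,\qquad
\Lambda(y)=\sum_j\log Z_j(y).
\]
There is $r>0$, depending only on $B$, such that the $\HH$-valued map $\Gamma$ and the function $\Lambda$ are holomorphic and bounded by $C$ on $\|y\|_\VV<r$.
\end{lemma}

\begin{proof}
Take $r\le1/(4B)$, and put $s_j^2=\EE_j(|y_j|^2e^{2|y_j|})$. On $\{W_j\le1\}$ the integrand is at most $e^2|y_j|^2$. On $\{W_j>1\}$ it is at most
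\[
\|y\|_\VV^2(1+W_j)^2e^{(1+W_j)/(2B)}\le C\|y\|_\VV^2\big(e^{W_j/B}-1\big).
\]
By \eqref{eq:mom}, $\sum_js_j^2\le C\|y\|_\VV^2$.

We have $\|e^{-y_j}-1\|_{L^2}\le s_j$, so $|Z_j-1|\le Bs_j\le1/2$ after decreasing $r$. It follows that $\|\Gamma_j(y)-h_j\|_{L^2}\le Cs_j$, which bounds $\Gamma$. Because $\EE_jy_j=0$,
\[
|Z_j-1|\le|\EE_j(y_jh_j)|+\EE_j\big(\rho_j|e^{-y_j}-1+y_j|\big)
\le\|y_j\|_{L^2}\|h_j\|_{L^2}+Bs_j^2 .
\]
Summing over $j$ bounds $\Lambda$. Finally, the power series of $e^{-y_j}$ converges in $L^2$ uniformly on the ball, so both maps are holomorphic.
\end{proof}

The next lemma is finite-dimensional. It combines the arguments of \cite{Yomdin} and \cite{DK}, and we prove the form that we need.

\begin{lemma}\label{lem:finite}
Let $k\ge1$. Let $\varphi$ be holomorphic and bounded by $1$ on $\{t\in\mathbb C^k\mid\max_l|t_l|<4\}$, and real at real points. For $\delta\in(0,1]$, the set
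\[
\{\varphi(t)\mid t\in\RR^k,\ |t|\le1,\ |\nabla\varphi(t)|\le\delta\}
\]
lies in at most $C_k\ell(\delta)^k$ intervals of total length at most $C_k\delta\,\ell(\delta)^{k-1}$.
\end{lemma}

\begin{proof}
The Taylor coefficients of order $m$ are at most $4^{-m}$. Hence a Taylor polynomial $p$ of degree at most $D$, with $2\le D\le C_k\ell(\delta)$, approximates $\varphi$ and $\nabla\varphi$ within $\delta^2$ on the unit ball. Our set lies in the $\delta^2$-neighborhood of $p(X)$, where
\[
X=\{t\in\RR^k\mid|t|^2\le1,\ |\nabla p(t)|^2\le4\delta^2\}.
\]
Milnor's bound \cite[Theorem 3]{Milnor} states that a subset of $\RR^k$ defined by non-strict polynomial inequalities, whose degrees sum to $m$, has at most $\frac12(m+2)(m+1)^{k-1}$ components. So $p(X)$ is a union of at most $C_kD^k$ intervals. Since $\delta D\le C_k$, it remains to show that $p(X)$ has measure at most $C_k\delta D^{k-1}$. For $k=1$ this is immediate, so let $k\ge2$.

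For $|a|\le1$ put $q(t)=\delta^{-2}|\nabla p(t)|^2+|t-a|^2$. Let $c\in p(X)$ be a regular value of $p$; by Sard's theorem the other values have measure zero. The proper function $q$ attains its minimum on $\{p=c\}$ at some point $t$. Since $q\le8$ on $X$, we have $|t|\le4$ and $|\nabla p(t)|\le3\delta$. By the Lagrange rule, $t$ belongs to one of the sets
\[
\Sigma_m=\{\partial_mp\ne0,\ \ \partial_iq\,\partial_mp-\partial_mq\,\partial_ip=0\text{ for all }i\ne m\}.
\]
The derivative of these $k-1$ equations with respect to $(a_i)_{i\ne m}$ is $-2\partial_mp\,\Id$. By parametric transversality, we can choose $a$ so that their differentials in $t$ are independent along each $\Sigma_m$. Each $\Sigma_m$ is then a smooth curve.

For almost every $s$, the hyperplane $\{t_j=s\}$ meets $\Sigma_m$ transversally. The intersection points are then nondegenerate solutions of $k-1$ equations of degree at most $3D$ in $k-1$ unknowns. By B\'ezout's theorem there are at most $(3D)^{k-1}$ of them. Integrating over $s\in[-4,4]$ and summing over $j$ shows that $\Sigma_m\cap\{|t|\le4\}$ has length at most $8k(3D)^{k-1}$. Almost all of $p(X)$ lies in the image of the parts of these curves where $|\nabla p|\le3\delta$. Its measure is therefore at most $24k^2\delta(3D)^{k-1}$.
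\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:k}}
\begin{proof}
Take the Hoeffding decomposition of $\Phi$ with respect to $\nu$. The $(i,j)$ block of $\mathcal K_\nu$ has kernel $\Phi_{\{i,j\}}$, so $\|\mathcal K_\nu\|_{\mathrm{HS}}^2\le2\Var_\nu(\Phi)$. Each eigenvalue counted by $k_\gamma$ comes from an eigenvalue of $\mathcal K_\nu$ below $-1/2$. This gives the first inequality. For the second,
\[
\int\Phi^2d\nu\le B^2\prod_j\big(1+B\,\EE_j(2W_j+W_j^2)\big)\le C. \qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sard}}
\begin{proof}
By Lemma \ref{lem:k} we may assume $k\le\kappa(B)$, so constants may depend on $k$. We fix $\delta_0\in(0,1]$ below, depending only on $B$ and $\gamma$. Since $|F|\le C$, it suffices to treat $\delta\le\delta_0$. Let $\mathcal S$ be the set of $\nu\in\mathcal A_B$ with $\res(\nu)\le\delta_0$ and $k_\gamma(\nu)\le k$. Until $\delta_0$ is fixed, constants do not depend on it unless indicated.

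\emph{Step 1: a bounded number of charts.}
Let $\nu,\nu'\in\mathcal S$ have potentials $U,U'$. By \eqref{eq:hell},
\[
\|h-h'\|_\HH^2\le4B\big(\KL(\nu\|\nu')+\KL(\nu'\|\nu)\big)=4B\langle U'-U,h-h'\rangle .
\]
Thus $\|h-h'\|_\HH\le4B\|U-U'\|_\HH$. By Lemma \ref{lem:field}(ii), we can split $\mathcal S$ into at most $C(\delta_0)$ classes, in each of which $\|v(h)-v(h')\|_\HH\le2\delta_0$. Within a class, $\|U-U'\|_\HH\le4\delta_0$, and so $\|h-h'\|_\HH\le16B\delta_0$. Lemma \ref{lem:field}(i) now gives the stronger estimate
\begin{equation}\label{eq:diam}
\|U-U'\|_\VV\le2\delta_0+\|v(h)-v(h')\|_\VV\le C_1\delta_0 .
\end{equation}
It is enough to prove the theorem for one class. Fix a member $\nu_*$ of it, with potential $U_*$, densities $\rho_j$ and $h_*=(\rho_j-1)_j$. Note that $\|U_*\|_\VV\le C$.

\emph{Step 2: the free energy in a chart.}
Apply Lemma \ref{lem:gibbs} at $\nu_*$, and define on $\|y\|_\VV<r$
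\begin{align*}
\mathcal R(y)&=U_*+y-v(\Gamma(y)),\\
f(y)&=-\langle U_*+y,\Gamma(y)\rangle-\Lambda(y)+E(\Gamma(y))-c_*,
\end{align*}
where $c_*=\sum_j\log\EE_je^{-U_{*,j}}$. For real $y$, the product measure with potential $U_*+y$ has free energy $f(y)$ and residual $\|\mathcal R(y)\|_\VV$. Taking $y=0$ shows that $|c_*|\le C$. Hence $\mathcal R$ and $f$ are holomorphic and bounded by $C$, and $\|\mathcal R(0)\|_\VV\le\delta_0$.

Since $D\Lambda(y)y'=-\langle y',\Gamma(y)\rangle$, differentiation gives
\[
Df(y)y'=-\langle\mathcal R(y),D\Gamma(y)y'\rangle .
\]
Therefore
\begin{equation}\label{eq:grad}
\|Df(y)\|\le C\|\mathcal R(y)\|_\VV\qquad(\|y\|_\VV\le r/2).
\end{equation}

\emph{Step 3: a correction of rank $k$.}
Define $\pi:\VV\to\HH_{\nu_*}$ and $\mathcal B:\HH_{\nu_*}\to\VV$ by
\[
(\pi y)_j=y_j-\int y_j\,d\nu_*^j,\qquad \mathcal Bg=Dv(h_*)\big[(\rho_jg_j)_j\big].
\]
Both have norm at most $C$, because $\rho_j\le B$. We have $D\Gamma(0)y=-(\rho_j(\pi y)_j)_j$, so
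\[
D\mathcal R(0)=\Id+\mathcal B\pi,\qquad \pi\mathcal B=\mathcal K:=\mathcal K_{\nu_*}.
\]

Let $P$ be the spectral projection of $\Id+\mathcal K$ for the interval $(-\gamma,\gamma)$. It has rank at most $k$. On its range, $\mathcal K$ has an inverse $\mathcal K_P^{-1}$ of norm at most $2$. Put
\[
\mathcal Q=\mathcal B\mathcal K_P^{-1}P\pi,\qquad
\mathcal B'=\mathcal B(\Id+\mathcal K_P^{-1}P),\qquad
\mathcal L=D\mathcal R(0)+\mathcal Q=\Id+\mathcal B'\pi .
\]
The operator $\Id+\pi\mathcal B'=\Id+\mathcal K+P$ has an inverse of norm at most $1/\gamma$. Thus $\mathcal L$ is invertible on $\VV$, with
\[
\mathcal L^{-1}=\Id-\mathcal B'(\Id+\pi\mathcal B')^{-1}\pi,\qquad\|\mathcal L^{-1}\|\le C .
\]
Using an orthonormal basis of the range of $P$, and adding zero terms if necessary, write $\mathcal Qy=\sum_{l=1}^kt_l(y)\phi_l$. Here the $\phi_l$ and the linear functionals $t_l$ are real, $\|\phi_l\|_\VV\le C$, and $|t(y)|\le C\|y\|_\VV$.

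\emph{Step 4: reduction to $k$ variables.}
Set $\Psi(y)=\mathcal R(y)-\mathcal R(0)+\mathcal Qy$. Then $\Psi(0)=0$ and $D\Psi(0)=\mathcal L$. By Cauchy's estimates there is $r_1\le r/2$, depending only on $B$ and $\gamma$, such that $\|\mathcal L^{-1}D\Psi-\Id\|\le1/2$ on the closed ball of radius $r_1$. On this ball,
\begin{equation}\label{eq:bilip}
\|y-y'\|_\VV\le C\|\Psi(y)-\Psi(y')\|_\VV .
\end{equation}
For a suitable constant $r_2>0$ and $\|z\|_\VV<r_2$, the map $y\mapsto y-\mathcal L^{-1}(\Psi(y)-z)$ is a contraction of this ball. Its fixed point $\Psi^{-1}(z)$ is holomorphic in $z$, and real for real $z$.

Choose $r_3>0$ so that $4r_3\sum_l\|\phi_l\|_\VV<r_2/2$, and require $\delta_0\le r_2/2$. On the polydisc $\max_l|t_l|<4r_3$, define
\[
\hat y(t)=\Psi^{-1}\Big(-\mathcal R(0)+\sum_lt_l\phi_l\Big),\qquad\varphi(t)=f(\hat y(t)).
\]
The function $\varphi$ is holomorphic, real at real points, and bounded by $C$. Now fix $\delta_0$ so small that $\|y\|_\VV\le C_1\delta_0$ implies $\|y\|_\VV\le r_1$ and $|t(y)|\le r_3$.

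Let $\nu$ belong to our class, with $\res(\nu)\le\delta$. Put $y=U-U_*$ and $t=t(y)$. By \eqref{eq:diam}, both lie in the domains just described. We have $\Psi(y)-\Psi(\hat y(t))=\mathcal R(y)$, so \eqref{eq:bilip} gives $\|y-\hat y(t)\|_\VV\le C\delta$. Hence $\|\mathcal R\|_\VV\le C\delta$ on the segment from $y$ to $\hat y(t)$. By \eqref{eq:grad}, and since $\|D\hat y(t)\|\le C$,
\[
|F(\nu)-\varphi(t)|\le C\delta^2,\qquad|\nabla\varphi(t)|\le C\delta .
\]

If $k=0$, then $\varphi$ is a single number and the proof is complete. If $k\ge1$, apply Lemma \ref{lem:finite} to $\varphi(r_3\,\cdot)/C'$, with $C'$ so large that the rescaled function is bounded by $1$ and the rescaled gradient by $\delta$. Then enlarge each interval by $C\delta^2$. This adds at most $C\delta^2\ell(\delta)^k\le C\delta\,\ell(\delta)^{k-1}$ to the total length.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
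\begin{proof}
Let $h_n\in\HH$ correspond to $\nu_n$. The $j$th potential of $\nu_{n+1}$ is $v_j$ evaluated at $h_{n+1}$ on the blocks visited before $j$, and at $h_n$ on the others. Lemma \ref{lem:field}(i), \eqref{eq:hell} and \eqref{eq:gain} give
\[
\res(\nu_{n+1})\le C\|h_{n+1}-h_n\|_\HH\le C_2\sqrt{\Delta_n},
\]
where we take $C_2\ge1$.

For $\delta=2^{-m}\le1/C_2$, let $\mathcal I_m=\{n\mid\delta^2/4<\Delta_n\le\delta^2\}$. Since $F(\nu_n)$ is nonincreasing, the numbers $F(\nu_{n+1})$, $n\in\mathcal I_m$, are $\delta^2/4$-separated. An interval of length $a$ contains at most $1+4a/\delta^2$ of them. They all belong to the set in Theorem \ref{thm:sard}, with $C_2\delta$ in place of $\delta$. For $k\ge1$ it follows that
\[
\#\mathcal I_m\le C\ell(\delta)^k+C\delta^{-1}\ell(\delta)^{k-1}\le C\delta^{-1}\ell(\delta)^{k-1},
\]
and for $k=0$ that $\#\mathcal I_m\le C$. Sum over the $m$ with $2^{-m}>\epsilon$. Every remaining sweep counted by $N(\epsilon)$ has $\Delta_n>(2C_2)^{-2}$, and there are at most $C$ such sweeps because $|F|\le C$.
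\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:adm} and Corollary \ref{cor:main}}
\begin{proof}
We use the following consequence of Jensen's inequality. If $V\ge0$, then
\begin{equation}\label{eq:jensen}
\frac{e^{-V}}{\EE_je^{-V}}\le\exp(\EE_jV).
\end{equation}
Argue by induction over single updates. At each stage $F(\nu)\le F(\nu_0)\le C$, so $\KL(\nu\|\mu_r)\le C+B$. The entropy inequality gives
\[
\sum_j\int W_j\,d\nu^j\le B\big(\KL(\nu\|\mu_r)+\log B\big)\le C .
\]
Hence $0\le V_j+B\le C(1+W_j)$. By \eqref{eq:jensen}, the next update is well defined and has density at most $C$. These constants do not change during the induction, which proves the lemma.

The corollary follows from Lemma \ref{lem:k} and Theorem \ref{thm:main}, with $B'$ in place of $B$ and $\gamma=1/2$. In the bounded case, add a constant so that $0\le\Phi\le\omega$, and use $\Var_\nu(\Phi)\le\omega^2/4$.
\end{proof}

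\noindent\textbf{Proof of Theorem \ref{thm:modes}}
\begin{proof}
Let $W_j$ be the squared norm of the $j$th group of coefficients. Then
\[
0\le\Phi\le T^2(1+\|u\|^2)\le T^2\prod_j(1+W_j).
\]
For $B\ge4T$,
\[
\int e^{\|u\|^2/B}d\mu_r=\prod_j(1-2\sigma_j/B)^{-1/2}\le e^{2T/B}\le2 .
\]
Apply Corollary \ref{cor:main} with $B=\max(2,4T,T^2)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:gauss}}
\begin{proof}
Constants now depend on the quantities listed in the theorem. Relative to $\mu_1^u\times\mathrm{Gamma}(a_0,\beta_0)\times\mathrm{Gamma}(a_1,\beta_1)$, the potential is $(\lambda-1)S/2+\tau J/2$. A Gamma law of shape $a$ and mean $m$ has divergence $\beta m-a\log m+\mathrm{Const}$ from $\mathrm{Gamma}(a,\beta)$. Thus, after every single update,
\begin{equation}\label{eq:Fhier}
\begin{split}
F={}&\KL(\nu^u\|\mu_{\lambda^*}^u)+\tfrac12\tau^*\EE^{\nu^u}J\\
&+\beta_0\lambda^*-\alpha_0\log\lambda^*+\beta_1\tau^*-a_1\log\tau^*+\mathrm{Const}.
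\end{split}
\end{equation}
Comparing $\nu_0^u$ with $\mu_1^u$ shows that $F(\nu_0)\le C$. Since $F$ never increases, \eqref{eq:Fhier} gives $c\le\lambda^*,\tau^*\le C$ throughout, for some $c\in(0,1]$.

Now replace the first reference factor by $\tilde\mu^u\propto e^{-cJ/2}\mu_c^u$. This changes neither the iteration nor $\Delta_n$ nor $\mathcal K_\nu$. The potential becomes
\[
\tfrac12(\lambda-c)S+\tfrac12(\tau-c)J .
\]
The normalizing constant of $\tilde\mu^u$ is at least $c^{K/2}e^{-cT/2}$. Therefore
\[
\int e^{c(S+J)/4}d\tilde\mu^u\le C\int e^{cS/4}d\mu_c^u=C\,2^{K/2}.
\]
Assumptions \ref{ass} hold with $W_u=S+J$, $W_\lambda=\lambda$, $W_\tau=\tau$ and $B\le C$.

For $n\ge1$, each factor of $\nu_n$ has density proportional to $e^{-V}$, where $0\le V\le CW$ for the corresponding weight $W$. For $\nu^u$ this follows from $c\le\lambda^*,\tau^*\le C$. For the Gamma factors it holds because their rates lie in $[\beta_0,C]$ and $[\beta_1,C]$. By \eqref{eq:jensen} the three densities are bounded by $C$, and hence so is the entropy. Thus $\nu_n\in\mathcal A_B$ after enlarging $B$.

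The quadratic form of $\mathcal K_\nu$ vanishes on the subspace $\Cov(g_\lambda,\lambda)=\Cov(g_\tau,\tau)=0$, which has codimension two. So $\mathcal K_\nu$ has at most two negative eigenvalues, and $k_{1/2}\le2$. Apply Theorem \ref{thm:main} from $n=1$ on.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:laplace}}
\begin{proof}
The L\'evy law $\omega_0$ satisfies $\int e^{-sw/2}d\omega_0=e^{-\sqrt{2s/\tau}}$. Hence $\omega_s$ has mean $\sqrt{2/(\tau s)}$, and $\KL(\omega_s\|\omega_0)=\sqrt{s/(2\tau)}$. As in \eqref{eq:Fhier},
\[
F=\KL(\nu^u\|\mu^u_{\lambda^*})+\beta_0\lambda^*-\alpha_0\log\lambda^*
+\sum_j\Big(\tfrac12w_j^*\EE^{\nu^u}r_j^2+\sqrt{\frac{s_j}{2\tau}}\Big)+\mathrm{Const},
\]
and $F(\nu_0)\le C$. Throughout the iteration we therefore have $c\le\lambda^*\le C$, $s_j\le C$ and $\KL(\nu^u\|\mu^u_{\lambda^*})\le C$.

Under $\mu^u_{\lambda^*}$, the variable $r_j$ is Gaussian with variance bounded below. So the event $A=\{|r_j|\le a\}$ has probability at most $Ca$. The entropy inequality
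\[
\nu^u(A)\le\frac{\KL(\nu^u\|\mu^u_{\lambda^*})+\log2}{\log(1/\mu^u_{\lambda^*}(A))}
\]
gives $\nu^u(A)\le1/2$ for a small constant $a$. After decreasing $c$, we get $s_j\ge c$ and $w_j^*\le C$ throughout.

Use the reference factors $\mu_c^u$, $\mathrm{Gamma}(a_0,\beta_0)$ and $\omega_c$. The potential is
\[
\tfrac12(\lambda-c)S+\tfrac12\sum_jw_j(r_j^2-c).
\]
Assumptions \ref{ass} hold with the weights $S+\sum_jr_j^2$, $\lambda$ and $w_j$. Each updated factor again has density proportional to $e^{-V}$ with $0\le V\le CW$, so the iterates with $n\ge1$ are admissible. The form of $\mathcal K_\nu$ vanishes when $\Cov(g_\lambda,\lambda)=0$ and $\Cov(g_{w_j},w_j)=0$ for all $j$. Thus $k_{1/2}\le N_d+1$, and Theorem \ref{thm:main} applies.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Constants depend only on $k$. Put $X_l=t_l(\cos\theta_l,\sin\theta_l)$ and $Y_l=\frac12(\cos\psi_l,\sin\psi_l)$. Then $\Phi=\sum_l(t_l/2-X_l\cdot Y_l)$, and the updates are
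\[
\nu^1[b]\propto e^{b\cdot X-\sum_lt_l/2}\mu_r^1,\quad b=\EE^{\nu^2}Y;
\qquad
\nu^2[a]\propto e^{a\cdot Y}\mu_r^2,\quad a=\EE^{\nu^1}X .
\]
We write $b_l$ in polar coordinates $(r_l,\phi_l)$, and always have $r_l<1/2$.

\emph{Step 1: the unperturbed problem.}
Let $A(r)=\log\EE\exp(t(r\cos\theta-1/2))$, where $\theta$ is uniform and $t$ is an independent copy of $t_1$. Let $\chi=I_1/I_0$ be the ratio of modified Bessel functions. For $g=0$, a sweep preserves $\phi_l$ and sends $r_l$ to
\[
\Theta(r_l),\qquad\Theta(r)=\tfrac12\chi\big(A'(r)/2\big).
\]
Up to an additive constant, $A(r)$ equals $\log\int(1-r\cos\theta)^{-\alpha}d\theta$ in case (a), and $\log I_0(\alpha r)$ in case (b).

By Laplace's method, as $\alpha\to\infty$ we have $A'\asymp\alpha$ and $0\le A''=O(\alpha)$, uniformly on $[1/4,1/2]$. Indeed, in case (a), $A'=\alpha\EE\zeta$ and $A''=\alpha\EE\zeta^2+\alpha^2\Var\zeta$ under the tilted angular law, where
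\[
\zeta=\frac{\cos\theta}{1-r\cos\theta}=\frac1{1-r}+O(\theta^2)
\]
and $\EE\theta^4=O(\alpha^{-2})$. Case (b) follows from the facts $\chi(z)\to1$ and $0\le\chi'(z)=O(z^{-2})$. These facts also give $\Theta\to1/2$ and $\Theta'=O(1/\alpha)$. Fix $\alpha\ge1$ so that $\Theta$ maps $[1/4,1/2]$ into $[3/8,1/2)$, with $0\le\Theta'\le1/2$. Let $r_*$ be its fixed point.

At radius $r_*$, the difference $\theta_l-\phi_l$ has density proportional to
\[
\sum_{m\ge0}c_m(r_*\cos\theta)^m\le1,\qquad c_m=\frac{\EE(t^me^{-t/2})}{m!}.
\]
We have $c_m\ge c$ in case (a) and $c_m\ge c/m!$ in case (b). Let $\varrho_m=\EE\cos m(\theta_l-\phi_l)$. All Fourier coefficients of the powers of $\cos\theta$ are nonnegative, and the $m$th coefficient of $\cos^m\theta$ is $2^{-m}$. Hence
\begin{equation}\label{eq:fourier}
\varrho_m\ge c_m8^{-m}.
\end{equation}

\emph{Step 2: the perturbation.}
Let $\eta>0$ be small, and put
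\[
D=\Big\lfloor\frac{\log(1/\eta)}{25}\Big\rfloor\ \text{ in case (a)},\qquad
D=\Big\lfloor\frac{\log(1/\eta)}{25\log\log(1/\eta)}\Big\rfloor\ \text{ in case (b)}.
\]
Let $L=D^{k-1}$ and $z_l(\phi)=\phi_{l+1}-D\phi_l$ for $l<k$. Define
\begin{align*}
P(\phi)&=-L\sin\phi_1-10L\sum_{l<k}\cos z_l(\phi),\\
g(\theta)&=\frac{\eta L}{\varrho_1}\Big(\sin\theta_1+\frac{10}{\varrho_D}\sum_{l<k}\cos z_l(\theta)\Big).
\end{align*}
The function $g$ has mean zero. By \eqref{eq:fourier}, $\sup|g|\le\beta:=\eta^{9/10}$ when $\eta$ is small. In particular, $1+g$ is a probability density.

Let $Q(b)$ be the mean of $g$ under the unperturbed measure $\nu^1[b]$. Differentiation under the integral shows that $Q$ and its first two derivatives are $O(\beta)$ for $r_l\le1/2$. By the choice of $g$,
\begin{equation}\label{eq:Q}
Q(b)=-\eta P(\phi)\qquad\text{when }r_1=\dots=r_k=r_* .
\end{equation}
The logarithm of the normalizing constant of the perturbed $\nu^1[b]$ is $\sum_lA(r_l)+\log(1+Q(b))$. Its gradient is $a$, and its Hessian is the covariance of $X$.

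Let $b^0$ have all radii $r_*$ and all angles zero. Start from $\nu_0^1=\nu^1[b^0]$ and from the measure $\nu_0^2=\nu^2[a]$ with $a_l=(A'(r_*),0)$, under which $Y$ has mean $b^0$. Update the second block first. We have $\Phi\ge0$, and Assumptions \ref{ass} hold with $W_1=\sum_lt_l$ and $W_2=0$. The initial densities are bounded by a constant, by \eqref{eq:jensen}. Lemma \ref{lem:adm} therefore gives $\nu_n\in\mathcal A_B$ for all $n$, with $B$ independent of $\eta$.

\emph{Step 3: the dynamics.}
Let $b^n$ be the mean of $Y$ under $\nu_n$, with polar coordinates $(r^n,\phi^n)$. Under $\nu^1[b]$, the radial and angular components of $a_l$ are
\[
A'(r_l)+O(\beta)\qquad\text{and}\qquad r_l^{-1}\partial_{\phi_l}Q+O(\beta^2).
\]
The next $b_l$ has the direction of $a_l$. It follows that $r_l^{n+1}=\Theta(r_l^n)+O(\beta)$, and so $r_l^n=r_*+O(\beta)$ for all $n$. Lift the angles to $\RR$. Using \eqref{eq:Q}, we obtain
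\begin{equation}\label{eq:gd}
\phi^{n+1}=\phi^n-\sigma\nabla P(\phi^n)+e^n,\qquad
\sigma=\frac{\eta}{r_*A'(r_*)},\qquad|e^n|\le C\beta^2,
\end{equation}
and $|\phi^{n+1}-\phi^n|\le C\beta$. Note that $\beta^2=o(\sigma)$.

The nonzero eigenvalues of $\mathcal K_{\nu_n}$ are $\pm s$, where $s^2$ runs over the eigenvalues of $\Cov(X)\Cov(Y)$. In the polar frames at $\phi^n$, these covariances are within $O(\beta)$ of block diagonal matrices with blocks
\[
\operatorname{diag}\Big(A''(r_*),\frac{A'(r_*)}{r_*}\Big)\quad\text{and}\quad
\operatorname{diag}\Big(\frac14\chi'\big(A'(r_*)/2\big),\frac{r_*}{A'(r_*)}\Big).
\]
The product of the blocks is $\operatorname{diag}(\Theta'(r_*),1)$, and $\Theta'(r_*)\le1/2<9/16$. So at most $k$ of the numbers $s$ exceed $3/4$, which proves $k_{1/4}(\nu_n)\le k$.

\emph{Step 4: the valley is long.}
Consider $n\le n_*:=L/(4\sigma)$. We have $\|\nabla^2P\|\le CLD^2\le1/\sigma$ for small $\eta$. Taylor's formula and \eqref{eq:gd} then give
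\[
P(\phi^{n+1})-P(\phi^n)\le\frac{|e^n|^2}{2\sigma}\le C\eta^{13/5}.
\]
Thus $P(\phi^n)\le P(0)+1$ for $n\le n_*$, and consequently
\[
\sum_{l<k}\big(1-\cos z_l(\phi^n)\big)\le\frac{L+1}{10L}\le\frac15 .
\]
Each $z_l$ starts at zero and changes by $O(D\beta)=o(1)$ in one sweep. Hence $|z_l(\phi^n)|\le1$.

Let $\xi=L^{-1}(1,D,\dots,D^{k-1})$. Then $1\le|\xi|\le2$, $\xi\cdot\nabla z_l=0$, and $\xi\cdot\nabla P=-\cos\phi_1$. By \eqref{eq:gd},
\begin{equation}\label{eq:drift}
\xi\cdot(\phi^{n+1}-\phi^n)=\sigma\big(\cos\phi_1^n+o(1)\big).
\end{equation}
In particular $|\xi\cdot\phi^n|\le2\sigma n\le L/2$. The bound on the $z_l$ gives $|\phi_l^n-D^{l-1}\phi_1^n|\le2D^{l-2}$ for $l\ge2$, so
\[
\big|\xi\cdot\phi^n-|\xi|^2L\phi_1^n\big|\le4L/D .
\]
For $D\ge8$ we conclude that $|\phi_1^n|\le1$.

Since $\cos1>1/2$, \eqref{eq:drift} yields $|\phi^{n+1}-\phi^n|\ge\sigma/4$. The radii are at least $1/4$ and the angular steps are small, so $|b^{n+1}-b^n|\ge c\eta$. The vector $Y$ is bounded, and Pinsker's inequality together with \eqref{eq:gain} gives $\sqrt{\Delta_n}\ge c_1\eta$ for all $n\le n_*$. Take $\eta=2\epsilon/c_1$. Then $\Delta_n>\epsilon^2$ for these $n$, and $n_*\ge c\,\epsilon^{-1}D^{k-1}$, which is the assertion in both cases.
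\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} M. Arnese and D. Lacker, Convergence of coordinate ascent variational inference for log-concave measures via optimal transport, arXiv:2404.08792.

\bibitem{BHFF} P. Baqu\'e, J.-H. Hours, F. Fleuret and P. Fua, A provably convergent alternating minimization method for mean field inference, preprint, 2015.

\bibitem{Bensaid} B. Bensaid, Complexities of Armijo-like algorithms in deep learning context, arXiv:2412.14637.

\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang, On the convergence of coordinate ascent variational inference, arXiv:2306.01122.

\bibitem{Blei} D. M. Blei, A. Kucukelbir and J. D. McAuliffe, Variational inference: a review for statisticians, \emph{J. Amer. Statist. Assoc.} 112 (2017), 859--877.

\bibitem{CCP} R. Caprio, A. Corenflos and S. Power, Wasserstein contraction of coordinate ascent variational inference, arXiv:2605.30253.

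\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{Chill} R. Chill, On the \L{}ojasiewicz--Simon gradient inequality, \emph{J. Funct. Anal.} 201 (2003), 572--601.

\bibitem{CRSW} S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White, MCMC methods for functions: modifying old algorithms to make them faster, \emph{Statist. Sci.} 28 (2013), 424--446.

\bibitem{DK} D. D'Acunto and K. Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, \emph{Bull. London Math. Soc.} 38 (2006), 951--965.

\bibitem{EG} R. Eldan and R. Gross, Decomposition of mean-field Gibbs distributions into product measures, arXiv:1708.05859.

\bibitem{GO} M. G\"urb\"uzbalaban and M. L. Overton, On Nesterov's nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75 (2012), 1282--1289.

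\bibitem{HSV} M. Hairer, A. M. Stuart and S. J. Vollmer, Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions, \emph{Ann. Appl. Probab.} 24 (2014), 2455--2490.

\bibitem{Jia} J. Jia, Q. Zhao, Z. Xu, D. Meng and Y. Leung, Variational Bayes' method for functions with applications to some inverse problems, arXiv:1907.03889.

\bibitem{JinZou} B. Jin and J. Zou, Hierarchical Bayesian inference for ill-posed problems via variational method, \emph{J. Comput. Phys.} 229 (2010), 7317--7343.

\bibitem{Josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534.

\bibitem{LZ} H. Lavenant and G. Zanella, Convergence rate of random scan coordinate ascent variational inference under log-concavity, arXiv:2406.07292.

\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.

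\bibitem{Milnor} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.

\bibitem{PSSW} F. J. Pinski, G. Simpson, A. M. Stuart and H. Weber, Kullback--Leibler approximation for probability measures on infinite dimensional spaces, \emph{SIAM J. Math. Anal.} 47 (2015), 4091--4122.

\bibitem{Simon} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983), 525--571.

\bibitem{Stuart} A. M. Stuart, Inverse problems: a Bayesian perspective, \emph{Acta Numer.} 19 (2010), 451--559.

\bibitem{SuiJia} J. Sui and J. Jia, Non-centered parametric variational Bayes' approach for hierarchical inverse problems of partial differential equations, arXiv:2211.10703.

\bibitem{Yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983), 495--515.

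\end{thebibliography}

\end{document}
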